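# Sharpness of Céa-Falk's Error Estimate for Strongly Monotone Variational Inequalities without a Potential

Claude

*Autonomous unpublished manuscript*

For a strongly monotone operator with modulus $t^p$, $p>2$, the Céa-Falk lemma turns a first order interpolation error into a Galerkin error bound of order $1/(p-1)$. We show that this order is attained, on criss-cross meshes, by a system with constant coefficients and a polynomial solution. We also treat a plane obstacle problem with friction for the $p$-Laplacian with a drift whose stream function is $\beta$-Hölder continuous. The exact worst-case order of linear elements on quasi-uniform meshes is $\min\{(1+\beta)/(p-1),\,2/p\}$. Here the solution and the obstacle lie in $W^{2,p}$, the friction bound stays away from zero, and part of the boundary carries a natural boundary condition.

## 1. Introduction

For a coercive linear problem, the Galerkin error is comparable to the error of best approximation. Suppose instead that the operator is Lipschitz continuous on bounded sets and strongly monotone with a modulus $\varphi(t)=t\chi(t)$. Then Céa's argument gives only

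$$\chi(\|u-u_h\|)\le C\inf_{v_h\in V_h}\|u-v_h\|, \tag{1}$$

see Glowinski and Marrocco [14] and Ciarlet [8, Section 5.3]. For $\varphi(t)=ct^p$, $p>2$, and $u\in W^{2,p}$, linear elements are thus guaranteed the order $1/(p-1)$. Gwinner [15] and Ovcharova [17] combined this argument with Falk's estimate [11] for variational inequalities. In their bounds the loss of order is carried by a term $\varphi^*(c\|u-v_h\|)$, where $\varphi^*$ is the Fenchel conjugate. The application in [17], a boundary obstacle problem with friction for the $p$-Laplacian, arrives at the order $1/(2p)$.

For the $p$-Laplace equation the exponent $1/(p-1)$ is an artefact of the proof. Chow [7], following Tyukhtin, used the energy to obtain $2/p$; see [13] for recent work on convex minimization. The quasi-norm technique [2, 9] does not need a potential, but it requires the Lipschitz constant of the flux to degenerate together with its monotonicity. The recent analysis of operators without a potential in [12] concerns the quadratic modulus, for which (1) loses nothing. Upper bounds for a discontinuous Galerkin method for $p$-diffusion with advection are proved in [3].

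This leaves a natural question, which we have not found in the literature. *Is there a boundary value problem, discretized by ordinary finite elements, whose true error is given by the term with $\varphi^*$?*

In this paper we answer the question affirmatively and measure the effect of a missing potential. Section 2 contains a Céa-Falk estimate for the sum of a gradient and a skew linear operator, in which $\varphi^*$ acts on the skew part alone. In Sections 3 and 4 we apply it to the plane problem of [17] with the flux

$$|\nabla u|^{p-2}\nabla u+b(x)J\nabla u,\qquad b\in C^{0,\beta},\quad 0\le\beta\le1,$$

where $J$ is the rotation by a right angle. We assume quasi-uniform meshes, a solution and an obstacle in $W^{2,p}$, a friction bound that stays away from zero, and a nonempty boundary part with a natural condition. The worst-case error of linear elements in $W^{1,p}$ then has the exact order

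$$\min\Big\{\frac{1+\beta}{p-1},\ \frac2p\Big\}.$$

So the exponent of Glowinski and Marrocco, the exponent of Chow and all exponents between them occur. For $\beta\le1-2/p$, no method that uses only the discrete problem has a better worst-case order, even in $L^1$.

For elements of degree $k\ge2$, without obstacle and friction, we obtain the order $(k+\min\{\beta,1-2/p\})/(p-1)$. It is sharp for $\beta\le1-2/p$, and for larger $\beta$ under a condition on the boundary and the mesh. Finally, Section 5 gives a system with constant coefficients and a polynomial solution whose error on all fine criss-cross meshes is comparable to $h^{1/(p-1)}$.

In contrast to the examples of Babuška and Osborn [1], the interpolation error in all our examples has the full order. The loss comes from discrete functions on which the skew part vanishes, or nearly vanishes, only after discretization. They resemble the spurious modes of unstable mixed methods [4].

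## 2. The abstract error estimate

Let $V$ be a real normed space, $V_h\subset V$ a finite-dimensional subspace, and $f\in V^*$. Let $K\subset V$ and $K_h\subset V_h$ be nonempty, closed and convex, and let $j:V\to\mathbb R$ and $j_h:V_h\to\mathbb R$ be convex. We do not require $K_h\subset K$. Suppose that $u\in K$ and $u_h\in K_h$ satisfy

$$\langle Au-f,v-u\rangle+j(v)-j(u)\ge0\quad\forall v\in K, \tag{2}$$

$$\langle Au_h-f,v_h-u_h\rangle+j_h(v_h)-j_h(u_h)\ge0\quad\forall v_h\in K_h. \tag{3}$$

We impose three conditions on $A:V\to V^*$.

**(i1)** $A$ is Lipschitz continuous on bounded sets.

**(i2)** $\langle Av-Aw,v-w\rangle\ge\varphi(\|v-w\|)$ for all $v,w\in V$. Here $\varphi(t)=t\chi(t)$ is convex and $\chi$ is an increasing homeomorphism of $[0,\infty)$.

**(i3)** $A=A_0+B$, where $A_0$ is the Gâteaux derivative of a functional $F$, and $B$ is bounded and linear with $\langle Bv,v\rangle=0$ for all $v$.

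The first two are the conditions of [17]. Decompositions as in (i3) were studied by Borwein and Wiersma [5]. The operator $A_0$ satisfies (i2) with the same $\varphi$, and it has a Lipschitz constant $L(R)$ on the ball of radius $R$ about $0$. We put

$$\varphi^*(s)=\sup_{t\ge0}\{st-\varphi(t)\},\qquad \|\ell\|_h=\sup\{\langle\ell,z\rangle: z\in V_h,\ \|z\|\le1\}\quad(\ell\in V^*).$$

The consistency error of $v_h\in K_h$ is measured by

$$\gamma_h(v_h)=\sup_{w_h\in K_h}\big\{\langle Au-f,v_h-w_h\rangle+j_h(v_h)-j_h(w_h)\big\}\ge0 .$$

The next theorem combines the energy argument of [7] with the use of $\varphi^*$ in [15, 17].

**Theorem 2.1.** *Assume (i1)–(i3). For $v_h\in K_h$ and $R\ge\max\{\|u\|,\|v_h\|\}$,*

$$\varphi\big(\tfrac12\|u_h-v_h\|\big)\le L(R)\|u-v_h\|^2+\varphi^*\big(4\|B(u-v_h)\|_h\big)+2\gamma_h(v_h). \tag{4}$$

**Proof.** Put $e=u_h-v_h$ and $S=\|B(u-v_h)\|_h$. Inequality (3) and the definition of $\gamma_h$ with $w_h=u_h$ give

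$$\langle Au_h-Au,e\rangle\le\gamma_h(v_h). \tag{5}$$

Consider the Bregman distance

$$d(v,w)=F(v)-F(w)-\langle A_0w,v-w\rangle=\int_0^1\langle A_0(w+t(v-w))-A_0w,\,v-w\rangle\,dt .$$

By (i2) the integrand is at least $\|v-w\|\,\chi(t\|v-w\|)$. Integration over $[\frac12,1]$ shows that $d(v,w)\ge\varphi(\frac12\|v-w\|)$. Also $d(v_h,u)\le\frac12L(R)\|u-v_h\|^2$. Hence

$$\langle A_0u_h-A_0u,e\rangle=d(v_h,u_h)+d(u_h,u)-d(v_h,u)\ge\varphi(\tfrac12\|e\|)-\tfrac12L(R)\|u-v_h\|^2 .$$

Since $\langle Be,e\rangle=0$, Fenchel's inequality yields

$$\langle B(u_h-u),e\rangle=\langle B(v_h-u),e\rangle\ge-S\|e\|\ge-\tfrac12\varphi(\tfrac12\|e\|)-\tfrac12\varphi^*(4S).$$

We add the last two estimates and use (5). □

## 3. Application to an obstacle problem with friction and drift

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain with boundary $\Gamma=\overline\Gamma_u\cup\overline\Gamma_c\cup\overline\Gamma_F$. The three parts are disjoint finite unions of open arcs, and $\Gamma_u$ and $\Gamma_F$ are nonempty. We write $J\xi=(-\xi_2,\xi_1)$, $\nu$ for the outer normal, and $\tau=J\nu$. Fix $p>2$ and $\rho\ge0$, and let

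$$V=\{v\in W^{1,p}(\Omega):v=0\text{ on }\Gamma_u\},\quad K=\{v\in V:v\ge\psi\text{ on }\Gamma_c\},\quad j(v)=\int_{\Gamma_c}g|v|\,ds .$$

We assume that $\psi\in W^{2,p}(\Omega)$ with $\psi\le0$ on $\Gamma_c$, and that $g\in L^\infty(\Gamma_c)$ with $g\ge g_0>0$. For $b\in C(\overline\Omega)$ we take $A=A_0+B_b$, where

$$\langle A_0u,v\rangle=\int_\Omega\big(|\nabla u|^{p-2}\nabla u\cdot\nabla v+\rho|u|^{p-2}uv\big)\,dx,\qquad\langle B_bu,v\rangle=\int_\Omega b\,J\nabla u\cdot\nabla v\,dx .$$

For smooth $b$, the operator $B_b$ adds the divergence-free drift $J\nabla b\cdot\nabla u$ to the equation and the term $-b\,\partial_\tau u$ to the boundary flux. The operator of [17] corresponds to $b=0$. The load is

$$\langle f,v\rangle=\int_\Omega f_0v\,dx+\int_{\Gamma_F}f_1v\,ds,\qquad f_0\in L^2(\Omega),\ f_1\in L^2(\Gamma_F). \tag{6}$$

The standard inequalities for the $p$-Laplacian [8, 14] and Friedrichs' inequality give (i1)–(i3) with $\varphi(t)=ct^p$. Thus $\varphi^*(s)=c's^{p/(p-1)}$ for $s\ge0$.

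Fix $\kappa>0$. By $\mathscr T_h$, $h\le1$, we mean any conforming triangulation whose triangles have diameter at most $h$ and contain a disc of radius $\kappa h$. The points where different boundary parts meet must be vertices. The space $V_h\subset V$ consists of the continuous piecewise polynomials of degree at most $k$. **If $k\ge2$, we always assume $\Gamma_c=\emptyset$**, and then $K_h=V_h$ and $j_h=0$.

For $k=1$, let $\mathscr N_h$ be the set of vertices in $\overline\Gamma_c\setminus\overline\Gamma_u$, and let $\theta_P$ be the hat function of the vertex $P$. We set

$$K_h=\{v_h\in V_h:v_h(P)\ge\psi(P)\ \ \forall P\in\mathscr N_h\},\qquad j_h(v_h)=\sum_{P\in\mathscr N_h}g_P|v_h(P)|,\quad g_P=\int_{\Gamma_c}g\,\theta_P\,ds .$$

If $g$ is constant on each edge, $j_h$ is the trapezoidal rule used in [17]. Problems (2) and (3) have unique solutions by the theory of monotone operators [19]. Below, $c$ and $C$ are positive constants that depend on the mesh only through $\kappa$.

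We first remove the consistency error by modifying the interpolant. Estimates that exploit a double zero on an edge, and interpolants adapted to the contact set, are familiar from the Signorini problem [6, 10, 16].

**Lemma 3.1.** *If $u\in W^{k+1,p}(\Omega)$, there is $v_h\in K_h$ with $\gamma_h(v_h)=0$ such that $\eta=u-v_h$ satisfies*

$$\|\eta\|_{0,p}+h\|\eta\|_{1,p}+h^{1/p}\|\eta\|_{L^p(\Gamma)}\le Ch^{k+1}\big(\|u\|_{k+1,p}+\|\psi\|_{2,p}\big). \tag{7}$$

**Proof.** By the scaled trace inequality, it suffices to bound the first two terms. The Lagrange interpolant $\pi_hu$ satisfies these bounds [8, Theorem 3.1.6]. If $\Gamma_c=\emptyset$, then $Au=f$ and we take $v_h=\pi_hu$. So let $k=1$.

The flux $\sigma=|\nabla u|^{p-2}\nabla u+bJ\nabla u$ is continuous on $\overline\Omega$, because $u\in C^1(\overline\Omega)$. Variations in (2) that vanish on $\Gamma_c$ give $\operatorname{div}\sigma\in L^2(\Omega)$ and $\sigma\cdot\nu=f_1$ on $\Gamma_F$. Therefore

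$$\langle Au-f,v\rangle=-\int_{\Gamma_c}\lambda v\,ds\quad\forall v\in V,\qquad\lambda=-\sigma\cdot\nu,$$

and $\lambda$ is continuous on every boundary edge. Local variations on $\Gamma_c$ now show that, almost everywhere on $\Gamma_c$,

$$\lambda\le g,\qquad\lambda=g\ \text{ if }u>0,\qquad\lambda\le-g\ \text{ if }u<0,\qquad\lambda\ge-g\ \text{ if }u>\psi. \tag{8}$$

For $P\in\mathscr N_h$ put $\lambda_P=\int_{\Gamma_c}\lambda\theta_P\,ds\le g_P$ and

$$t_P=\begin{cases}u(P)&\text{if }\lambda_P=g_P,\\ 0&\text{if }|\lambda_P|<g_P,\\ \min\{u(P),0\}&\text{if }\lambda_P=-g_P,\\ \psi(P)&\text{if }\lambda_P<-g_P.\end{cases}$$

In the first case (8) forces $u(P)\ge0$. Hence, in every case, $t_P$ minimizes $g_P|t|-\lambda_Pt$ over $t\ge\psi(P)$. Let $v_h$ have the values $t_P$ on $\mathscr N_h$ and agree with $u$ at all other vertices. Then $v_h$ minimizes $\langle Au-f,\cdot\rangle+j_h$ over $K_h$, that is, $\gamma_h(v_h)=0$.

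Suppose that $t_P\ne u(P)$. We claim that there are an edge $E\subset\overline\Gamma_c$ at $P$, a point $x\in E$ and a function $w\in\{u,u-\psi\}$ with

$$u(P)-t_P=w(P),\qquad w(x)=\partial_\tau w(x)=0 .$$

If $\lambda_P<-g_P$, then by (8) the nonnegative function $w=u-\psi$ vanishes at an interior point of such an edge. Its tangential derivative vanishes there too.

Otherwise $t_P=0$, and either $u(P)>0$ and $\lambda_P<g_P$, or $u(P)<0$ and $\lambda_P>-g_P$. By (8), $u$ has a zero $x$ in the interior of an edge $E\subset\overline\Gamma_c$ at $P$. If $\partial_\tau u(x)\ne0$, then $\lambda\ge g_0$ on one side of $x$ and $\lambda\le-g_0$ on the other. This contradicts the continuity of $\lambda$ and proves the claim.

Morrey's inequality for $\nabla w$ on the triangle $T\supset E$ gives $|u(P)-t_P|\le Ch^{2-2/p}|w|_{2,p,T}$. Each triangle is used at most three times, so

$$\|v_h-\pi_hu\|_{0,p}^p+h^p\|v_h-\pi_hu\|_{1,p}^p\le Ch^2\sum_{P\in\mathscr N_h}|u(P)-t_P|^p\le Ch^{2p}\big(|u|_{2,p}+|\psi|_{2,p}\big)^p .$$

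This proves (7). □

For $0\le\beta\le1$ we define

$$r=\frac{k+\min\{\beta,\,1-2/p\}}{p-1}.$$

Since $p-2\le k(p-2)$,

$$r\le\frac{k+1-2/p}{p-1}\le\frac{2k}p<k, \tag{9}$$

and the middle inequality is an equality exactly when $k=1$. Let $\omega_b$ be the modulus of continuity of $b$. By $C^{0,0}(\overline\Omega)$ we mean $C(\overline\Omega)$.

**Theorem 3.2.** *In the setting of this section, let $u\in W^{k+1,p}(\Omega)$. Then*

$$\|u-u_h\|_{1,p}\le C\big(h^k\omega_b(h)+h^{k+1-2/p}\big)^{1/(p-1)}, \tag{10}$$

*where $C$ depends on $u,\psi,b$ only through bounds for $\|u\|_{k+1,p}$, $\|\psi\|_{2,p}$ and $\|b\|_\infty$. In particular, the error is $O(h^r)$ if $b\in C^{0,\beta}(\overline\Omega)$.*

**Proof.** Let $\tilde b$ be Lipschitz continuous, $\eta\in W^{1,p}(\Omega)$ and $z\in V_h$. The tangential derivative of $z$ does not jump across edges, so integration by parts on each triangle gives

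$$\int_\Omega\tilde b\,J\nabla\eta\cdot\nabla z\,dx=\int_\Gamma\tilde b\,\eta\,\partial_\tau z\,ds-\int_\Omega\eta\,J\nabla\tilde b\cdot\nabla z\,dx. \tag{11}$$

Take $\eta=u-v_h$ from Lemma 3.1, and let $\tilde b$ be the piecewise linear interpolant of $b$. Then

$$\|\tilde b\|_\infty\le\|b\|_\infty,\qquad\|b-\tilde b\|_\infty+h\|\nabla\tilde b\|_\infty\le C\omega_b(h).$$

We use (11), Hölder's inequality with $p>2$, and the inverse estimate $\|\partial_\tau z\|_{L^p(\Gamma)}\le Ch^{-1/p}\|z\|_{1,p}$. This gives

$$\|B_b\eta\|_h\le C\Big(\omega_b(h)\big(\|\eta\|_{1,p}+h^{-1}\|\eta\|_{0,p}\big)+h^{-1/p}\|\eta\|_{L^p(\Gamma)}\Big)\le C\big(h^k\omega_b(h)+h^{k+1-2/p}\big).$$

By Theorem 2.1 and (7),

$$\|u-u_h\|_{1,p}\le C\big(h^k+h^{2k/p}+\|B_b\eta\|_h^{1/(p-1)}\big).$$

In view of (9), this proves (10). □

For $b=0$ and $k=1$, the order $1/(2p)$ of [17] is raised to $2/p$, at the price of $\psi\in W^{2,p}$ in place of $\psi\in H^2$. We do not claim that $2/p$ is sharp when $b=0$.

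## 4. Sharpness of the error estimate

We keep the setting of Section 3, with $\psi$ and $g$ fixed. Call a pair $(b,f)$ *admissible* if

- $b$ is continuous, $|b|\le1$ and $\omega_b(t)\le t^\beta$ for $t>0$;
- $f$ has the form (6);
- the solution of (2) satisfies $\|u\|_{k+1,p}\le1$.

By Theorem 3.2, the error is at most $Ch^r$, uniformly over admissible pairs.

**Theorem 4.1.** *There are $c,h_0>0$ such that the following holds for every $\mathscr T_h$ with $h\le h_0$.*

*(a) Let $\beta\le1-2/p$. There are two admissible pairs whose operators agree on $V_h\times V_h$ and whose loads agree on $V_h$, but whose solutions $u,w$ satisfy $\|u-w\|_{L^1(\Omega)}\ge ch^r$.*

*(b) Let $\beta>1-2/p$. If $k\ge2$, assume that $\Gamma_F$ contains an open segment $I$ that has both endpoints in $\overline\Gamma_u$ and consists of an even number of edges. Then there is an admissible pair with $b\equiv1$ and $\|u-u_h\|_{1,p}\ge ch^r$.*

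*In both cases the supremum of $\|u-u_h\|_{1,p}$ over admissible pairs is comparable to $h^r$.*

Part (a) is an adversary argument, as in information-based complexity [18]. The two pairs lead to the same problem (3). Any approximation computed from that problem, $u_h$ included, therefore has an $L^1$ error of at least $\frac c2h^r$ for one of them.

The data in Theorem 4.1 depend on the mesh. The exponent cannot be improved for fixed data either.

**Theorem 4.2.** *Let $k=1$ or $\beta\le1-2/p$. For every sequence of triangulations $\mathscr T_{h_n}$ with $h_n\le2^{-n}$ there is one admissible pair such that*

$$\|u-u_{h_n}\|_{1,p}\ge c\,n^{-3}h_n^r\quad\text{for all large }n .$$

Under uniform refinement the factor $n^{-3}$ is logarithmic in $h_n$. Along a sparse sequence of meshes it decays as slowly as we please in terms of $h_n$.

In all constructions we choose $u$ to vanish near $\overline\Gamma_u\cup\overline\Gamma_c$ and put $f=Au$. Then $u\in K$ and $j(u)=0$, so $u$ solves (2). If $z\in V_h$ vanishes on $\Gamma_c$, we may insert $u_h\pm z$ in (3) and obtain

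$$\langle Au_h,z\rangle=\langle Au,z\rangle. \tag{12}$$

Write $\|\cdot\|_{1,p,D}$ for the norm of $W^{1,p}(D\cap\Omega)$. If $z$ vanishes outside $D$, then

$$|\langle A_0v,z\rangle|\le C\|v\|_{1,p,D}^{p-1}\|z\|_{1,p}. \tag{13}$$

The next lemma produces a drift that is invisible in the discrete operator but changes the discrete load in a prescribed way. Let $\mathbb D$ be the open unit disc. Fix a nonzero $W\in C_c^\infty(\frac12\mathbb D)$ that is odd in the first variable.

**Lemma 4.3.** *Let $\beta\le1-2/p$ and $0<\varepsilon\le1$. Let $D$ be a disc with centre $x_0$, radius $R\le1$ and $\overline D\subset\Omega$, and let $h\le R/4$. Put*

$$\delta=\varepsilon^{2/(p-1)}h^r,\qquad w(x)=\delta R\,W\big((x-x_0)/R\big).$$

*There are $b,u\in C_c^\infty(D)$ such that*

$$\langle B_bv,z\rangle=0,\qquad\langle A_0u+B_bu,z\rangle=\langle A_0w,z\rangle\qquad\forall v,z\in V_h, \tag{14}$$

*and, with $C$ independent of $\varepsilon$, $R$ and $h$,*

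$$|b|+h|\nabla b|\le C(\varepsilon+\varepsilon^{p-2})h^\beta,\qquad|\nabla^mu|\le C\varepsilon h^{k+1-m}\quad(0\le m\le k+1). \tag{15}$$

**Proof.** Fix $U\in C_c^\infty(\mathbb D)$, odd in the first variable, with $\nabla U=(1,0)$ on one nonempty open set and $\nabla U=(0,1)$ on another. Suppose that $q+J\nabla U\cdot\nabla v=0$ on $\mathbb D$ for polynomials $q$ and $v$. Looking outside the support of $U$, we find $q=0$. Looking at the two open sets, we then find $\nabla v=0$.

Thus the monomials of degree at most $2k-2$ and the functions $J\nabla U\cdot\nabla y^\alpha$, $1\le|\alpha|\le k$, are linearly independent on $\mathbb D$. So there are $\zeta_\alpha\in C_c^\infty(\mathbb D)$, orthogonal to all polynomials of degree at most $2k-2$, with

$$\int_{\mathbb D}\zeta_\alpha\,J\nabla U\cdot\nabla y^{\alpha'}\,dy=\begin{cases}1&\text{if }\alpha=\alpha',\\0&\text{otherwise,}\end{cases}\qquad1\le|\alpha|,|\alpha'|\le k .$$

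Select the triangles that meet the closed disc of radius $R/2$ about $x_0$. They lie in $D$. Each selected triangle $T$ contains a disc $D_T$ with centre $x_T$ and radius $s=\kappa h$. Set

$$u_T(x)=\varepsilon s^{k+1}U\big((x-x_T)/s\big),\qquad u=\sum_Tu_T .$$

This function satisfies (15).

Let $v$ be smooth, supported in a disc of radius at most one, and odd with respect to the vertical diameter of that disc. Then the field

$$\Sigma(v)=|\nabla v|^{p-2}\nabla v-\rho\Big(\int_{-\infty}^{x_1}(|v|^{p-2}v)(t,x_2)\,dt,\ 0\Big)$$

is supported in the same disc. It satisfies $|\Sigma(v)|\le C\|\nabla v\|_\infty^{p-1}$ and $\langle A_0v,z\rangle=\int\Sigma(v)\cdot\nabla z\,dx$. Hence $G=\Sigma(w)-\sum_T\Sigma(u_T)$ vanishes outside the selected triangles, and

$$\langle A_0w-A_0u,z\rangle=\int_\Omega G\cdot\nabla z\,dx,\qquad|G|\le C\big(\varepsilon^2h^{k+\beta}+\varepsilon^{p-1}h^{k(p-1)}\big).$$

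Write $y=(x-x_T)/s$ and $\widehat T=(T-x_T)/s$. We define $b=0$ outside the discs $D_T$, and on $D_T$

$$b(x)=\frac1{\varepsilon s^k}\sum_{1\le|\alpha|\le k}c_{T,\alpha}\,\zeta_\alpha(y),\qquad c_{T,\alpha}=\int_{\widehat T}G(x_T+sy)\cdot\nabla y^\alpha\,dy .$$

By a change of variables, $\int_TbJ\nabla u\cdot\nabla z\,dx=\int_TG\cdot\nabla z\,dx$ for every polynomial $z$ of degree at most $k$. This is the second identity in (14). The first holds because $J\nabla v\cdot\nabla z$ has degree at most $2k-2$ on $T$.

Finally, $\widehat T$ lies in the closed disc of radius $1/\kappa$ about $0$, so $|c_{T,\alpha}|\le C\|G\|_\infty$. Therefore

$$|b|+h|\nabla b|\le C\big(\varepsilon h^\beta+\varepsilon^{p-2}h^{k(p-2)}\big).$$

Since $\beta<k(p-2)$, this gives (15). □

Notice that (15) implies $\omega_b(t)\le C(\varepsilon+\varepsilon^{p-2})h^\beta\min\{1,t/h\}\le C(\varepsilon+\varepsilon^{p-2})t^\beta$.

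**Proof of Theorem 4.1.** *(a)* Apply Lemma 4.3 with a fixed disc and a fixed small $\varepsilon$. The pair $(b,A_0u+B_bu)$ is admissible and has the solution $u$. For small $h$, the pair $(0,A_0w)$ is admissible and has the solution $w$. By (14) the discrete problems coincide. Moreover $\|u-w\|_{L^1}\ge ch^r-Ch^{k+1}$, and $r<k$.

*(b), $k=1$.* Now $r=2/p$. Let $b\equiv1$ and $B=B_1$. By (11),

$$\langle Bv,z\rangle=\int_\Gamma v\,\partial_\tau z\,ds\qquad(v\in V,\ z\in V_h).$$

Let $D$ be a disc of radius $R\le1$ such that $\overline D\cap\Gamma$ is a diameter contained in $\Gamma_F$, and let $h\le R/8$. For later use we keep the constants independent of $R$.

Let $P_0,\dots,P_N$ be the consecutive boundary vertices within distance $R/2$ of the centre. Edges have length between $2\kappa h$ and $h$, so $N$ is comparable to $R/h$. Put

$$z=\sum_{i=1}^{N-1}(-1)^i\theta_{P_i}.$$

Then $z$ vanishes outside $D$, and $\|z\|_{1,p}\le CR^{1/p}h^{1/p-1}$. Its mean value is zero on each edge $E_i=[P_{i-1},P_i]$ except the first and the last. For $v\in V_h$ we thus have

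$$|\langle Bv,z\rangle|=\Big|\int_\Gamma z\,\partial_\tau v\,ds\Big|\le\tfrac12|v(P_1)-v(P_0)|+\tfrac12|v(P_N)-v(P_{N-1})|\le Ch^{1-2/p}\|v\|_{1,p,D}. \tag{16}$$

Fix a radial $Z\in C_c^\infty(\mathbb D)$ with $Z\ge0$ and $Z(0)>0$. Let $m_i$ be the midpoint of $E_i$, and let $s_i$ be the sign of $\partial_\tau z$ on $E_i$. Define

$$u(x)=\varepsilon h^{2-1/p}\sum_{i=1}^Ns_i\,Z\Big(\frac{x-m_i}{\kappa h}\Big),\qquad x\in\Omega. \tag{17}$$

The summands have disjoint supports in $D$, and $|\partial_\tau z|\ge1/h$ on each $E_i$. Hence

$$\|u\|_{2,p}\le C\varepsilon R^{1/p},\qquad\|u\|_{1,p}\le C\varepsilon R^{1/p}h,\qquad\langle Bu,z\rangle\ge c\,\varepsilon Rh^{1-1/p}. \tag{18}$$

Fix $\varepsilon$ so small that $(1,Au)$ is admissible, and put $X=\|u_h\|_{1,p,D}$. By (12),

$$\langle Bu,z\rangle=\langle A_0u_h,z\rangle-\langle A_0u,z\rangle+\langle Bu_h,z\rangle .$$

Together with (13), (16) and (18), this gives

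$$cRh^{1-1/p}\le R^{1/p}h^{1/p-1}X^{p-1}+Rh^{p-2+1/p}+h^{1-2/p}X .$$

Since $p-2+1/p>1-1/p$, the middle term can be absorbed for small $h$. It follows that $X\ge cR^{1/p}h^{2/p}$ or $X\ge cRh^{1/p}$. In either case

$$\|u-u_h\|_{1,p,D}\ge cRh^{2/p}-Ch. \tag{19}$$

With $D$ fixed, this is the assertion.

*(b), $k\ge2$.* Let $E_1,\dots,E_N$ be the consecutive edges of $I$, each parametrized affinely by $t\in[-1,1]$ in the direction $\tau$. Let $L_k$ be the Legendre polynomial with $L_k(1)=1$. We prescribe

$$z=(-1)^{ki}L_k(t)-1\quad\text{on }E_i .$$

This function is continuous, and it vanishes at both ends of $I$ because $N$ is even. We extend it to $z\in V_h$ by the value zero at all Lagrange nodes outside $I$. Then $\|z\|_{1,p}\le Ch^{1/p-1}$. Every $v\in V_h$ vanishes at the ends of $I$, so the orthogonality of $L_k$ gives

$$\langle Bv,z\rangle=-\int_Iz\,\partial_\tau v\,ds=\int_I\partial_\tau v\,ds=0 .$$

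Choose $t_0\in(-1,1)$ with $L_k'(t_0)\ne0$, and let $m_i\in E_i$ correspond to $t_0$. For a small fixed $\kappa'>0$, the points of $\Gamma$ within distance $\kappa'h$ of $m_i$ lie in $E_i$, and there $\partial_\tau z$ has a constant sign $s_i$ and modulus at least $c/h$. Define $u$ as in (17), with amplitude $\varepsilon h^{k+1-1/p}$ and radius $\kappa'h$, summing over the edges in the middle half of $I$. Then

$$\|u\|_{k+1,p}\le C\varepsilon,\qquad\|u\|_{1,p}\le C\varepsilon h^k,\qquad\langle Bu,z\rangle\ge c\,\varepsilon h^{k-1/p}.$$

For small fixed $\varepsilon$ the pair $(1,Au)$ is admissible. From (12) and (13),

$$ch^{k+1-2/p}\le\|u_h\|_{1,p}^{p-1}+\|u\|_{1,p}^{p-1}.$$

Since $r<k$, we conclude that $\|u-u_h\|_{1,p}\ge ch^r$ for small $h$. □

**Proof of Theorem 4.2.** Fix a disc $D$ as in Lemma 4.3 if $\beta\le1-2/p$, and as in the proof of (b) for $k=1$ otherwise. In $D$ choose disjoint discs $D_n$ of radius $R_n=R_0n^{-2}$, centred on one diameter. In the second case we use the diameter lying in $\Gamma_F$. Since $h_n/R_n\to0$, we may discard finitely many indices and assume $h_n\le R_n/8$.

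Let first $\beta>1-2/p$ and $k=1$. Take $b\equiv1$, and let $u$ be the sum of the functions (17) for $(D_n,\mathscr T_{h_n})$. By (18), $\|u\|_{2,p}^p\le C\varepsilon^p\sum R_n$, so $(1,Au)$ is admissible for small $\varepsilon$. The proof of (19) used $u$ only in the disc under consideration. Hence the error on $\mathscr T_{h_n}$ is at least $cn^{-2}h_n^{2/p}-Ch_n$. This suffices, because $h_n\le2^{-n}$.

Now let $\beta\le1-2/p$. Lemma 4.3 for $(D_n,\mathscr T_{h_n})$, with $\varepsilon_n=\varepsilon n^{-1/2}$, provides $b_n,u_n,w_n$ and $\delta_n$. Put $b=\sum b_n$ and $u=\sum u_n$. The supports are disjoint and $\varepsilon_n\to0$. So by (15), $b$ is continuous with $\omega_b\le2\sup_n\omega_{b_n}$, and $u\in C^{k+1}$. The products $J\nabla b_n\cdot\nabla u_n$ are uniformly bounded, so $Au$ is given by a bounded function. Thus $(b,Au)$ is admissible for small $\varepsilon$.

Let $z$ be the piecewise linear interpolant of $w_n$ on $\mathscr T_{h_n}$. It vanishes outside $D_n$, so (12) and (14) give

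$$\langle A_0u_{h_n},z\rangle=\langle A_0w_n,z\rangle .$$

By scaling,

$$\langle A_0w_n,w_n\rangle\ge c\,\delta_n^pR_n^2,\qquad\|w_n\|_{1,p}\le C\delta_nR_n^{2/p},\qquad\|w_n-z\|_{1,p}\le C\frac{h_n}{R_n}\delta_nR_n^{2/p}.$$

For large $n$ it follows that $\langle A_0u_{h_n},z\rangle\ge c\,\delta_n^pR_n^2$. Then (13) yields $\|u_{h_n}\|_{1,p,D_n}\ge c\,\delta_nR_n^{2/p}$. Since $\delta_n\ge cn^{-1}h_n^r$ and $r<k$, we obtain for large $n$

$$\|u-u_{h_n}\|_{1,p}\ge R_n^{2/p}\big(cn^{-1}h_n^r-Ch_n^k\big)\ge c\,n^{-3}h_n^r .\qquad\square$$

## 5. A system with constant coefficients

For each fixed continuous $b$ and $k=1$, estimate (10) gives an error $o(h^{1/(p-1)})$. For systems, even this small gain disappears.

Let $\Omega=(0,1)^2$, $p>2$, $K=V=W_0^{1,p}(\Omega)^2$ and $j=0$. With $\Box=\partial_1^2-\partial_2^2$ we consider

$$-\Delta_pu^1+\Box u^2=f^1,\qquad-\Delta_pu^2-\Box u^1=f^2,$$

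where superscripts denote components. The associated operator is

$$\langle Au,v\rangle=\sum_{i=1}^2\int_\Omega|\nabla u^i|^{p-2}\nabla u^i\cdot\nabla v^i\,dx+a(u^1,v^2)-a(u^2,v^1),$$

$$a(v,w)=\int_\Omega(\partial_1v\,\partial_1w-\partial_2v\,\partial_2w)\,dx .$$

Since $a$ is symmetric, (i1)–(i3) hold with $\varphi(t)=ct^p$. The criss-cross mesh is obtained by dividing $\Omega$ into squares of side $h=1/n$ and cutting each square along both diagonals. We use linear elements for both components, with $K_h=V_h$ and $j_h=0$.

**Theorem 5.1.** *Let $U\in C^2(\overline\Omega)$ vanish on $\partial\Omega$ and satisfy $\Box U\not\equiv0$, for example $U=x_1(1-x_1)x_2(1-x_2)$. Let $u=(U,0)$ and $f=Au$. Then, on all sufficiently fine criss-cross meshes,*

$$c\,h^{1/(p-1)}\le\|u-u_h\|_{1,p}\le C\,h^{1/(p-1)} .$$

**Proof.** The upper bound follows from Theorem 2.1 with $v_h=\pi_hu$, since $\|u-\pi_hu\|_{1,p}\le Ch$ and $\gamma_h=0$.

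Let $z_Q$ be the hat function at the centre of a square $Q$ of the mesh. We claim that $a(v,z_Q)=0$ for every continuous piecewise linear $v$. On $Q$, the function $v$ is a combination of five hat functions. Each of them is invariant under the reflection in some diagonal of $Q$. That reflection preserves $z_Q$ and changes the sign of $a$, which proves the claim.

Testing the discrete equation with $(0,z_Q)$, we therefore get

$$\int_Q|\nabla u_h^2|^{p-2}\nabla u_h^2\cdot\nabla z_Q\,dx=a(U,z_Q)=-\int_Q\Box U\,z_Q\,dx .$$

Choose a disc $D\subset\Omega$ on which $\Box U$ has one sign and $|\Box U|\ge m>0$. We have $\int_Qz_Q\,dx=h^2/3$ and $|\nabla z_Q|=2/h$ on $Q$. Hence, for $Q\subset D$,

$$\frac1{|Q|}\int_Q|\nabla u_h^2|^{p-1}dx\ge\frac{mh}6 .$$

For small $h$ these squares cover at least half of $D$. Since $u^2=0$, summation and Hölder's inequality give the lower bound. □

**Remark 5.2.** A nonlocal variant shows that (1) is also attained for general moduli. Let $\chi$ be a convex increasing homeomorphism of $[0,\infty)$. Equip $H_0^1(\Omega)$ with $\|v\|=\|\nabla v\|_{L^2}$, and $V=H_0^1(\Omega)^2$ with the maximum of the two norms. Replace $-\Delta_pv$ by

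$$Mv=-\mu(\|v\|)\Delta v,\qquad\mu(t)=\chi(t)/t,\quad\mu(0)=\chi'(0+).$$

The function $\mu$ is nondecreasing and $\chi$ is locally Lipschitz. So $M$ is Lipschitz continuous on bounded sets, and

$$\langle Mv-Mw,v-w\rangle\ge\tfrac12\big(\mu(\|v\|)+\mu(\|w\|)\big)\|v-w\|^2\ge\|v-w\|\,\chi\big(\tfrac12\|v-w\|\big).$$

With $u=(U,0)$ and $f=Au$ as before, (1) gives $\chi(\frac12\|u-u_h\|)\le Ch$. On the other hand, $z=\sum_{Q\subset D}z_Q$ satisfies $\|z\|\le C/h$ and $|\langle Mu_h^2,z\rangle|=|a(U,z)|\ge c$ for small $h$. Thus $\chi(\|u_h^2\|)\ge ch$. Since $\chi^{-1}$ is concave, $\|u-u_h\|$ is comparable to $\chi^{-1}(h)$.
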